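# Optimal Almost Complete Rates for Least Absolute Relative Error Regression with Functional Time Series Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best almost complete rate at which the least absolute relative error (LARE) regression of a strongly mixing functional time series can be estimated at a fixed curve. We assume a Hölder condition at that curve, a nondegenerate minimum, mixing coefficients of order $k^{-a}$ with $a>1$, and a weak inverse moment of the response of some order $p>1$. A median of kernel LARE estimators then converges at an explicit rate, which depends on the marginal and joint small-ball probabilities. This improves the rate of Almulhim, Alamari and Laksaci (2026) and needs neither their polynomial bandwidth restrictions nor inverse moments of all orders. Under a regularity condition on the small-ball functions, the optimized rate is minimax among all estimators, logarithms included, and for $a\le1$ no estimator converges almost completely uniformly over the model. The optimal rate is attainable without knowing the dependence and the tails, or without knowing the smoothness, but in general not when both are unknown. Finally, the ordinary kernel estimator can miss the optimal rate by a power of the sample size for every deterministic bandwidth sequence tending to zero.

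**Keywords:** functional data; relative error; strong mixing; almost complete convergence; minimax rate; joint small-ball probability; adaptation

**MSC:** 62R10; 62G08; 62G20

## 1. Introduction

When a scalar response is predicted from a curve, the error is often best measured relative to the size of the response. The LARE criterion does this with an absolute loss. This paper asks how accurately the resulting regression operator can be estimated from dependent observations.

The almost complete (a.co.) theory of kernel smoothing for mixing functional data is presented in [1], and asymptotic normality was established in [2]. Recently, ref. [3] obtained a.co. rates for the local linear estimator under a mixing exponent $a>3$, moments of all orders and conditions on the joint small-ball probabilities. Relative error criteria were studied for parametric models in [4,5], and the squared relative error was brought to functional regression in [6]. The functional kernel LARE estimator was analyzed for independent data in [7].

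Our starting point is the extension to mixing data by Almulhim, Alamari and Laksaci [8]. Their Theorem 1 states the a.co. rate

$$f^{b}+\sqrt{\frac{\Phi^{1/2}(f)\log n}{n\,\mathcal P^2(f)}},\tag{1}$$

where $f$ is the bandwidth, $b$ the Hölder exponent, $\mathcal P$ the small-ball probability and $\Phi$ a bound on the joint small-ball probabilities. It assumes inverse moments of every order, a mixing exponent greater than 4, and polynomial upper and lower bounds on $\Phi(f)$. No lower bound is given.

We replace (1) by the optimal rate. Under assumptions (H1)–(H4) below, Theorem 1 gives a rate for a median of kernel LARE estimators, for all $a>1$, all tail indices $p>1$ and all $\Phi$. In the setting of [8], its stochastic term is at most of the order of that in (1), and is of smaller order whenever $\mathcal P^2=o(\Phi)$. Under the regularity condition (H5), Theorem 2 shows that no estimator does better uniformly over the model, and that $a>1$ is necessary. Theorem 3 addresses adaptation. Proposition 1 shows that the change of estimator is needed. It also shows that the bandwidth condition printed in [8] is too weak to give (1) for the ordinary kernel estimator.

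Several ideas come from earlier work. Taking a median over blocks goes back to [9], and its optimality for heavy-tailed means is studied in [10]. It was used for regression with independent data in [11]. The closest use under strong mixing is [12], which bounds the deviations of median-of-means estimators, including a Nadaraya–Watson version. Our bandwidth rule follows [13,14]. Rare long excursions are the usual way to show that mixing conditions are sharp [15,16], and high-probability two-point arguments are developed in [17]. The new ingredients are a sharp moment bound that accounts jointly for mixing, tails and joint small-ball probabilities (Lemma A2), and a matching family of processes with thinned clusters (Lemma A4).

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 applies them to processes of fractal order. Section 5 concludes. The proofs are in the appendices.

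## 2. Nonparametric Functional Framework

### 2.1. Data

Let $(\mathcal F_i,\mathcal R_i)$ be a strictly stationary sequence in $\mathfrak S\times(\mathbb R\setminus\{0\})$, where $(\mathfrak S,D)$ is a semi-metric space. Its mixing coefficient $\alpha(k)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over all $i$, all events $A$ determined by the times up to $i$, and all events $B$ determined by the times from $i+k$ on.

We fix $F\in\mathfrak S$, assume that $D(F,\cdot)$ is measurable, and put $B(F,f)=\{F':D(F,F')<f\}$. We write $Y_n=O_{a.co.}(t_n)$ if $\sum_n\mathbb P(|Y_n|>Ct_n)<\infty$ for some $C$.

### 2.2. Nonparametric Model

For a fixed version of the conditional law, the LARE regression is

$$\theta=RE(F)=\arg\min_r\ \mathbb E\left[\left|\frac{\mathcal R_1-r}{\mathcal R_1}\right|\ \middle|\ \mathcal F_1=F\right].$$

The right derivative of the conditional risk at a curve $F'$ is

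$$G(r,F')=\mathbb E[\psi(r,\mathcal R_1)\mid\mathcal F_1=F'],\qquad \psi(r,y)=|y|^{-1}(\mathbf 1_{y\le r}-\mathbf 1_{y>r}).$$

Let $\mathbf Q$ be a kernel that lies between two positive constants on $[0,1)$ and vanishes elsewhere. Put $\mathbf Q_i=\mathbf Q(D(F,\mathcal F_i)/f)$. The estimator $\widehat{RE}_f$ of [7,8] is any measurable minimizer of $\sum_{i\le n}\mathbf Q_i|(\mathcal R_i-r)/\mathcal R_i|$. We set it to $0$ if all the weights vanish.

Our estimator is computed as follows.

1. **Split the sample.** With $k_n=\lceil\log n\rceil$, form $k_n$ consecutive stretches of length $\ell_n=\lfloor n/k_n\rfloor$.
2. **Fit each stretch.** Compute the kernel LARE estimator with bandwidth $f$ on each of them.
3. **Aggregate.** Return the lower median $\widetilde{RE}_f$ of these $k_n$ values.

## 3. Main Asymptotic Results

Fix $a,b>0$, $p\in(1,\infty]$, $M\ge1$, and positive functions $\mathcal P,\Phi$ on $(0,1]$ with $\mathcal P^2\le\Phi\le\mathcal P$. Let $\mathcal C$ be the class of processes that satisfy the following assumptions for all $f\in(0,1]$ and $F'\in B(F,1)$.

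**(H1)** $M^{-1}\mathcal P(f)\le\mathbb P(\mathcal F_1\in B(F,f))\le M\mathcal P(f)$, and $\mathbb P(\mathcal F_i,\mathcal F_j\in B(F,f))\le M\Phi(f)$ for $i\ne j$.

**(H2)** For $0<t\le1/M$, $G(\theta+t,F)\ge t/M$ and $G(\theta-t,F)\le-t/M$. For $|r-\theta|\le1/M$,
$$|G(r,F')-G(r,F)|\le MD^b(F,F').$$

**(H3)** $\mathbb P(|\mathcal R_1|^{-1}>y\mid\mathcal F_1=F')\le(M/y)^p$ for all $y>0$. For $p=\infty$, this means $|\mathcal R_1|^{-1}\le M$ given $\mathcal F_1=F'$.

**(H4)** $\alpha(k)\le Mk^{-a}$ for $k\ge1$.

For optimality and adaptation we also need a condition on the two functions.

**(H5)** $\mathcal P(f)=\mu(B(F,f))$ for some law $\mu$ on $\mathfrak S$. Both $\mathcal P$ and $\Phi$ are continuous, $\mathcal P(0+)=0$, $\Phi$ is nondecreasing, and $\Phi/\mathcal P^2$ is nonincreasing.

We say that an estimator $T_n$ *has rate $t_n$ on $\mathcal C$* if $\sum_n\sup_{\mathcal C}\mathbb P(|T_n-RE(F)|>Ct_n)<\infty$ for some $C$.

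### Discussion of the Assumptions

The choice $\Phi=\mathcal P$ puts no restriction on the joint laws, while $\Phi=\mathcal P^2$ is the analogue of bounded bivariate densities. The monotonicity in (H5) holds for every $\Phi=\mathcal P^{\gamma}$ with $1\le\gamma\le2$.

After rescaling $D$, the setting of [8] gives (H1)–(H4) for every finite $p$, with $G=U_1-U_2$ and $b=\min(b_1,b_2)$. Here we read the joint probability in [8] as a supremum over $i\neq j$, and the moment bound as uniform near $F$. The first part of (H2) follows from the nonvanishing of the derivative by which the proof in [8] divides. We require the Hölder condition only at $F$, and our minimax statements refer to this pointwise class.

To state the rate, put $s=(a+1)p/(a+p)$, with $s=a+1$ if $p=\infty$. For $q\in(1,\infty]$, define

$$\omega_q(x)=\begin{cases}x^{-(1-1/q)/2},&0<x<1,\\ x^{-(1-1/q)},&x\ge1,\ q<2,\\ \sqrt{(1+\frac12\log x)/x},&x\ge1,\ q=2,\\ x^{-1/2},&x\ge1,\ q>2.\end{cases}$$

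Then set

$$\rho(N,f)=\omega_p\big(N\mathcal P(f)\big)+\left(\frac{\Phi(f)}{\mathcal P(f)}\right)^{1-1/p}\omega_s\big(N\Phi(f)^{1+1/a}\big),\qquad\rho_n(f)=\rho\Big(\frac n{\log n},f\Big).\tag{2}$$

The first term is the error for independent data, and the second is the cost of dependence. When $N\Phi^{1+1/a}\ge1$, this cost comes from unbroken runs of visits to the ball. When $N\Phi^{1+1/a}<1$, it comes from long periods of scattered visits.

**Theorem 1.** *Let $a>1$. There are constants $K$ and $C$, depending only on $a,p,M$ and $\mathbf Q$, with the following property. If $n\ge3$, $f\in(0,1]$ and $\max\{2M^2f^b,K\rho_n(f)\}\le t\le1/M$, then*

$$\sup_{\mathcal C}\mathbb P\big(|\widetilde{RE}_f-RE(F)|>t\big)\le Cn^{-a}(\log n)^{a+2}.$$

*In particular, under (H1)–(H4),*

$$\widetilde{RE}_{f_n}-RE(F)=O_{a.co.}\big(f_n^b+\rho_n(f_n)\big)$$

*for every bandwidth sequence for which this rate tends to zero.*

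To compare with (1), note that in the setting of [8] we may take $1/a+1/p<1/2$. Then $p,s>2$, so $\omega_p(x)$ and $\omega_s(x)$ are at most $x^{-1/2}$ for all $x$. Using $\mathcal P^2\le\Phi$, we obtain

$$\rho_n(f)\le\left[\Big(\frac{\mathcal P^2}{\Phi}\Big)^{1/4}+\Phi^{(1/2-1/a-1/p)/2}\right]\sqrt{\frac{\Phi^{1/2}\log n}{n\mathcal P^2}}.$$

The bracket is at most 2, and it tends to zero when $\mathcal P^2=o(\Phi)$.

Under (H5), the equation $f^b=\rho_n(f)$ has a unique solution $f_n^*$ for large $n$, and $r_n:=(f_n^*)^b\to0$ (see Appendix A).

**Theorem 2.** *Assume (H5). There are $M_0$ and $c>0$ such that the following holds for $M\ge M_0$, the infima being over all estimators.*

*(i) If $a>1$, then $\widetilde{RE}_{f_n^*}$ has rate $r_n$ on $\mathcal C$. Moreover, for all large $n$,*

$$\inf_{T_n}\sup_{\mathcal C}\mathbb P\big(|T_n-RE(F)|\ge cr_n\big)\ge\tfrac14n^{-1/2}.$$

*Hence no estimator has a rate $o(r_n)$ on $\mathcal C$.*

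*(ii) If $a\le1$, then $\inf_{T_n}\sup_{\mathcal C}\mathbb P(|T_n-RE(F)|\ge c)\ge1/(4n)$ for all large $n$.*

The bandwidth $f_n^*$ depends on all the parameters, so we also give a data-driven rule. Take bandwidths $h_j$ for $j_0=\lceil\log_2M\rceil\le j\le\lceil\log_2n\rceil$. Let $I_j$ be the closed interval with center $\widetilde{RE}_{h_j}$ and radius $2^{-j}$. Let $\hat\jmath$ be the largest $j$ with $I_{j_0}\cap\dots\cap I_j\neq\emptyset$, and return $\widetilde{RE}_{h_{\hat\jmath}}$. We consider two grids.

* **Grid A.** $h_j$ solves $2M^2h_j^b=2^{-j}$. This does not use $a$, $p$, $\mathcal P$ or $\Phi$.
* **Grid B.** $h_j$ is the smallest $f\in(0,1]$ with $K\rho_n(f)\le2^{-j}$, or $1$ if there is none. This does not use $b$.

Let $\mathcal C^{\rm ind}$ consist of the independent sequences in $\mathcal C$. Let $\mathcal C^{\rm flat}$ consist of the members of $\mathcal C$ whose conditional law of $\mathcal R_1$ given $\mathcal F_1=F'$ does not depend on $F'$. These satisfy (H2) for every $b$. With $u=(\log n/n)^{a/(a+1)}$, let $\bar r_n=\bar f_n^{\,b}$, where $\bar f_n$ solves

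$$f^b=\left(\frac{\min\{u,\sqrt{u\Phi(f)}\}}{\mathcal P(f)}\right)^{1-1/p}.\tag{3}$$

**Theorem 3.** *Assume (H5) and $a>1$.*

*(i) With either grid, $\widetilde{RE}_{h_{\hat\jmath}}$ has rate $r_n$ on $\mathcal C$.*

*(ii) For $M\ge M_0$, some $c>0$ and all large $n$,*

$$\inf_{T_n}\ \sup_{\mathcal C^{\rm ind}\cup\,\mathcal C^{\rm flat}}\mathbb P\big(|T_n-RE(F)|\ge c\bar r_n\big)\ge\tfrac12n^{-1/2}.$$

Corollary 1(iii) shows that $\bar r_n$ can be polynomially larger than the rate available on each subclass separately. The last result of this section concerns the ordinary kernel estimator.

**Proposition 1.** *Assume (H5), $a>1$, $p=\infty$, $\Phi=\mathcal P^2$ and $M\ge M_0$. Let $f_n\to0$ and $t_n>0$ be deterministic sequences. Suppose that, for some $\delta>0$ and all large $n$,*

$$t_n\le n^{-\delta}\qquad\text{and}\qquad n\mathcal P(f_n)t_n\le n^{2/(a+1)-\delta}.$$

*Then there is a process in $\mathcal C^{\rm flat}$ for which $\widehat{RE}_{f_n}-RE(F)$ is not $O_{a.co.}(t_n)$. Its response has a continuous density supported on $[1,2]$.*

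**Remark 1.** Take $a=9$, $b_1=b_2=1$, $\mathcal P(f)=f$ and $f_n=n^{-2/3}$. With the moment parameter of [8] equal to 5, condition (RE6) there requires $a>8$ and $Cn^{-7/5+\eta}\le\Phi\le n^{-18/35}$. This holds, since $\Phi\asymp n^{-4/3}$. The rate (1) is of order $t_n=n^{-1/6}\sqrt{\log n}$, and Proposition 1 applies because $1/6<1/5$. Thus Theorem 1 of [8] needs a stronger bandwidth condition: its step (A9) calls for the exponent $2(3-a)/(a+1)$ in place of $2(2-a)/(a+1)$. By our Theorem 1, $\widetilde{RE}_{f_n}$ does achieve (1) in this example.

## 4. Application to Processes of Fractal Order

Suppose that $\mathcal P(f)=\mu(B(F,f))=f^d$ for some $d>0$. Small-ball probabilities of this order arise with semi-metrics based on finitely many projections [1]. For simplicity, take $p=\infty$ and $M\ge M_0$.

**Corollary 1.** *(i) If $\Phi=\mathcal P^2$ and $a>1$, the optimal rate on $\mathcal C$ is $(\log n/n)^e$, where*

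$$e=\min\left\{\frac b{2b+d},\ \frac a{2a+2\min(1,d/b)}\right\}.$$

*It has the classical exponent $b/(2b+d)$ if and only if $a\ge2\min(1,b/d)$.*

*(ii) If $\Phi=\mathcal P^2$ and $1<a<3+2d/b$, then*

$$e_0:=\frac{(a-1)b}{(a+1)(b+d)}<e.$$

*For every deterministic $f_n\to0$ and every $e'>e_0$, there is a process in $\mathcal C$ for which $\widehat{RE}_{f_n}-RE(F)$ is not $O_{a.co.}(n^{-e'})$.*

*(iii) If $\Phi=\mathcal P$, $d=1$, $a=2$ and $b=1/4$, the rate $(\log n/n)^{1/6}$ is attainable on each of $\mathcal C^{\rm ind}$ and $\mathcal C^{\rm flat}$. No single estimator has a rate $o((\log n/n)^{2/15})$ on both.*

For example, let $\Phi=\mathcal P^2$, $b=d=1$ and $a=2$. The median estimator has exponent $1/3$, whereas the kernel estimator cannot guarantee an exponent above $1/6$.

## 5. Conclusions and Prospects

Under (H1)–(H5), formula (2) determines the optimal a.co. rate of pointwise LARE regression for all $a>1$ and $p>1$. The rate is attained by taking a median of about $\log n$ ordinary fits. Either the smoothness or the dependence and tails may be unknown at no cost in the rate, but in general not both.

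Our results concern one fixed curve and kernels bounded away from zero on their support. We have not treated uniformity in the curve, exact constants, or the exact price of adapting to all the parameters at once.

## Appendix A. Notation and Tools

Constants $C,c>0$ may change from line to line, and never depend on $n$ or on the bandwidth. We write $x\asymp y$ if $cy\le x\le Cy$.

**Table A1.** Notation used in the proofs.

| Notation | Description |
|---|---|
| $g$ | $1-1/p$ |
| $\kappa$ | $1-1/a-2/p$, which has the sign of $s-2$ |
| $S_n(r)$ | the score $\sum_{i\le n}\mathbf Q_i\psi(r,\mathcal R_i)$ |
| $\Gamma_X(v)$ | $\inf\{y\ge0:\mathbb P(\lvert X\rvert>y)\le v\}$ |

**Lemma A1.** *(a) (Rio [18].) If $X$ and $Y$ are bounded and their $\sigma$-fields have mixing coefficient $\alpha$, then*

$$|\mathrm{Cov}(X,Y)|\le2\int_0^{2\alpha}\Gamma_X\Gamma_Y\le4\alpha\|X\|_\infty\|Y\|_\infty.$$

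*(b) (Volkonskii and Rozanov [19].) Let $\xi_1,\dots,\xi_k$ be complex variables of modulus at most 1, determined by successive time intervals at distance at least $\ell$ from each other. Then $|\mathbb E\prod\xi_j-\prod\mathbb E\xi_j|\le16(k-1)\alpha(\ell)$.*

We also use the standard bound $\mathbb E[|X|^l\mathbf 1_A]\le\int_0^{\mathbb P(A)}\Gamma_X^l$ for $l=1,2$.

Since $S_n$ is the right derivative of the convex empirical criterion,

$$S_n(r)\le0\ \text{ for }r<\widehat{RE}_f,\qquad S_n(r)\ge0\ \text{ for }r\ge\widehat{RE}_f.\tag{A1}$$

We have $(1+1/a)(1-1/s)=g$. Put $u=N^{-a/(a+1)}$ and $\Lambda=N\Phi^{1+1/a}=(\Phi/u)^{1+1/a}$. The second term of $\rho(N,f)$ then equals

$$\big(\sqrt{u\Phi}/\mathcal P\big)^{g}\cdot\Lambda^{(1-1/s)/2}\omega_s(\Lambda).\tag{A2}$$

The function $\omega_q$ is continuous, and the slope of $\log\omega_q$ against $\log x$ lies between $-1/2$ and $-(1-1/q)/2$. So $\rho$ decreases in $N$, and $\rho(N/2,f)\le\sqrt2\rho(N,f)$.

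Under (H5), both factors in (A2) are nonincreasing in $f$. Hence $\rho_n$ is positive, continuous and nonincreasing, and it tends to zero at each fixed $f$. The same is true of the right side of (3). Therefore $f_n^*$ and $\bar f_n$ exist for large $n$, are unique, and tend to zero.

## Appendix B. Proof of Theorem 1

The proof rests on the following moment bound.

**Lemma A2.** *Assume (H1), (H3) and (H4) with $a>1$, and let $n\mathcal P(f)\ge1$. For every $r$,*

$$\mathbb E|S_n(r)-\mathbb ES_n(r)|\le Cn\mathcal P(f)\rho(n,f).$$

**Proof.** Write $\phi=\mathcal P(f)$, $\Phi=\Phi(f)$, $u=n^{-a/(a+1)}$ and $\Lambda=n\Phi^{1+1/a}$. Let $X_i=\mathbf Q_i\psi(r,\mathcal R_i)$, which vanishes outside $B_i=\{\mathcal F_i\in B(F,f)\}$. By (H1) and (H3),

$$\Gamma_{X_i}(v)\le C_1(\phi/v)^{1/p}\mathbf 1_{v<M\phi},\qquad\text{so}\qquad\mathbb E[|X_i|\mathbf 1_A]\le C\phi^{1/p}\,\mathbb P(A\cap B_i)^g.\tag{A3}$$

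Put $W_1=n\phi\,\omega_p(n\phi)\ge1$ and $W_2=n\phi^{1/p}\Phi^g\omega_s(\Lambda)$. We must prove the bound $CW$, where $W=W_1+W_2$.

*Case 1: $\Phi\ge u$.* Let $\bar X_i$ be $X_i$ clipped at $\pm C_1(\phi/u)^{1/p}$. Since $\Lambda\ge1$,

$$n\mathbb E|X_1-\bar X_1|\le Cn\phi^{1/p}u^g=Cn\phi^{1/p}\Phi^g\Lambda^{-(1-1/s)}\le CW_2.$$

Define the concave function $I(w)=\int_0^w(\phi/\max(v,u))^{2/p}dv$. Then $\mathbb E[\bar X_i^2\mathbf 1_A]\le CI(\mathbb P(A))$. Using $u\ge1/n$ and integrating, we get

$$n\mathbb E\bar X_1^2\le CnI(\phi)\le CW_1^2.$$

The Cauchy–Schwarz inequality on $B_1\cap B_{1+k}$ gives

$$|\mathrm{Cov}(\bar X_1,\bar X_{1+k})|\le CI(\Phi)+C\phi^2\le CI(\Phi),$$

because $I(\Phi)\ge\Phi\ge\phi^2$. Lemma A1(a) bounds the same covariance by $CI(k^{-a})$. Consequently,

$$\sum_{k\ge1}|\mathrm{Cov}(\bar X_1,\bar X_{1+k})|\le C\int_0^\Phi v^{-1/a}\Big(\frac\phi{\max(v,u)}\Big)^{2/p}dv\le C\phi^{2/p}\Big(u^\kappa+\int_u^\Phi v^{\kappa-1}dv\Big).$$

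The last bracket is of order $\Phi^\kappa$, $1+\log\Lambda$ or $u^\kappa$, according as $s>2$, $s=2$ or $s<2$. Since $\kappa=2g-1-1/a$, the right side is at most $CW_2^2/n$ in each case. Thus $\mathrm{Var}(\sum_i\bar X_i)\le CW^2$, which settles this case.

*Case 2: $\Phi<u$.* Now (A2) gives $W_2=n\phi^{1/p}(u\Phi)^{g/2}$. Cut $\{1,\dots,n\}$ into consecutive blocks of length $L=\lceil nu\rceil\le2nu$, the last one possibly shorter. There are at most $2/u$ blocks. For one block, put $U=\sum X_i$ and $H=\sum\mathbf 1_{B_i}$. With $\chi(x)=\min(x^2,|x|)$, we claim that

$$\mathbb E\chi(U/W)\le Cu.\tag{A4}$$

On $\{H\le1\}$ we have $\chi(U/W)\le\sum_i\chi(X_i/W_1)$. By (A3), $\mathbb E\chi(X_1/W_1)$ is bounded by a constant times $\phi W_1^{-2}$, $\phi W_1^{-2}(1+\log W_1)$ or $\phi W_1^{-p}$, according as $p>2$, $p=2$ or $p<2$. Each of these is at most $C/n$. So this event contributes at most $CL/n\le Cu$.

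For the other event, put $V=|U|\mathbf 1_{H\ge2}$. By (H1),

$$\mathbb E[H^2\mathbf 1_{H\ge2}]\le2\mathbb E[H(H-1)]\le2ML^2\Phi.$$

If $p=\infty$, this gives $\mathbb EV^2\le CL^2\Phi\le CuW_2^2$, as required. If $p<\infty$, fix $y>0$ and let $A=\{V>yW_2\}\subset\{H\ge2\}$ and $v=\mathbb P(A)$. By (A3) and the Hölder and Cauchy–Schwarz inequalities,

$$yW_2v\le C\phi^{1/p}\sum_i\mathbb P(A\cap B_i)^g\le C(L\phi)^{1/p}\big(\mathbb E[H\mathbf 1_A]\big)^g\le CL\phi^{1/p}(v\Phi)^{g/2}\le CuW_2(v/u)^{g/2}.$$

Hence $\mathbb P(V>yW_2)\le Cu\,y^{-2p/(p+1)}$. Since $1<2p/(p+1)<2$, integration gives $\mathbb E\chi(V/W_2)\le Cu$. This proves (A4).

Let $\bar U$ be $U$ clipped at $\pm W$. By (A4), $\mathbb E|U-\bar U|\le CuW$ and $\mathbb E\bar U^2\le CuW^2$. If two blocks have $j\ge1$ blocks between them, the covariance of their clipped sums is bounded in modulus by

$$4W^2\alpha(jL)\le4MW^2uj^{-a},$$

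because $(nu)^{-a}=u$. There are at most $2/u$ blocks and $a>1$. So the sum of the clipped variables has variance at most $CW^2$, and the total clipping error has mean at most $CW$. $\square$

**Lemma A3.** *Assume (H1)–(H4) with $a>1$. If $2M^2f^b\le t\le1/M$, then*

$$\mathbb P(|\widehat{RE}_f-\theta|>t)\le C\rho(n,f)/t.$$

**Proof.** If $n\mathcal P(f)<1$, then $\rho(n,f)>1\ge t$ and the bound is trivial. Otherwise, (H2) gives $G(\theta+t,F')\ge t/M-Mf^b\ge t/(2M)$ on $B(F,f)$. So $\mathbb ES_n(\theta+t)\ge cn\mathcal P(f)t$, and likewise $\mathbb ES_n(\theta-t)\le-cn\mathcal P(f)t$. By (A1), the event in question implies $S_n(\theta+t)\le0$ or $S_n(\theta-t)\ge0$. Markov's inequality and Lemma A2 complete the proof. $\square$

**Proof of Theorem 1.** By enlarging $C$, we may assume that $n$ is so large that $\ell_n\ge n/(2\log n)$. Write $k=k_n$. Call a stretch bad if its estimator differs from $\theta$ by more than $t$. By Lemma A3, each stretch is bad with probability at most $C_2/K$, where $C_2$ does not depend on $K$.

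If $|\widetilde{RE}_f-\theta|>t$, at least $k/2$ stretches are bad. Then at least $k/4$ odd-numbered stretches or at least $k/4$ even-numbered stretches are bad.

Let $Y$ count the bad stretches of one parity, and let $Y^*$ be the corresponding sum of independent indicators. By Lemma A1(b), their characteristic functions differ by at most $16k\alpha(\ell_n)$. By Fourier inversion, so do their point probabilities. Therefore

$$\mathbb P(Y\ge k/4)\le2^k(C_2/K)^{k/4}+16k^2\alpha(\ell_n).$$

Choose $K$ so that $2(C_2/K)^{1/4}\le e^{-a}$. The first term is then at most $n^{-a}$, and the second is at most $Cn^{-a}(\log n)^{a+2}$. $\square$

## Appendix C. Proofs of Theorems 2 and 3

### C.1. A Family of Cluster Processes

Let $\zeta(t)=t^{1/p}$ if $p<\infty$. If $p=\infty$, let $\zeta$ be the quantile function of the density $6(r-1)(2-r)$ on $[1,2]$. In both cases $\zeta(t)\asymp t^{1/p}$ on $(0,1)$.

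The function $G_0(r)=\int_0^1\psi(r,\zeta(t))dt$ is bounded, continuous and nondecreasing. It has a unique zero $\theta_0>0$, near which its derivative is continuous and positive. Fix $\beta\in(0,1/12]$ and a compact interval $\mathcal I$ centered at $\theta_0$ such that $\mathcal I\subset(\zeta(\beta),\zeta(1-\beta))$.

We construct points $(\mathcal F_i,Z_i)\in\mathfrak S\times(0,1)$ and put $\mathcal R_i=\zeta(Z_i)$. All densities are taken with respect to $\pi=\mu\otimes\mathrm{Lebesgue}$.

**Types.** A type $j$ consists of a radius $h_j\in(0,1]$, an integer length $L_j\ge1$, and numbers $u_j,\tau_j\in(0,1]$. Put $v_j=u_j\tau_j/\mathcal P(h_j)$. A finite or infinite list of types is *admissible* if

$$v_j\le1,\quad v_{j+1}\le\frac{v_j}2,\quad u_{j+1}\le\frac{u_j}2,\quad L_j\le2u_j^{-1/a},\quad\sum_{j:L_j>1}\frac{u_j\tau_j^2}{\Phi(h_j)}\le2.\tag{A5}$$

The sets

$$A_j^+=B(F,h_j)\times(\beta v_j/2,\beta v_j),\qquad A_j^-=B(F,h_j)\times(1-\beta v_j,1-\beta v_j/2)$$

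are then pairwise disjoint, and $\pi(A_j^\pm)=\beta u_j\tau_j/2$. Let $A$ be their union.

**Clusters.** Independently for each integer $i$ and each type $j$, start at time $i$ a Poisson number of clusters with mean $\lambda_j=\beta u_j/(2L_j)$. Each covers the times $i,\dots,i+L_j-1$. Each also receives an independent sign, which is $+$ with probability $(1+\epsilon_j)/2$, where $\epsilon_j\in[0,1]$ is a parameter. The number of clusters covering a given time is Poisson with mean $\Sigma=\sum_j\lambda_jL_j\le\beta$. Put $\eta=e^{-\Sigma}/2$.

**Observations.** Given the clusters, the points are drawn independently. If time $i$ is covered by exactly one cluster, of type $j$ and sign $\pm$, then with probability $\tau_j$ its point is drawn from $\pi(\cdot\mid A_j^\pm)$. In all other cases it is drawn from the *background density*

$$\frac{1-\eta\mathbf 1_A}{1-\eta\pi(A)}\in[1/2,2].\tag{A6}$$

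Denote the law of this stationary process by $\mathbb P_\epsilon$.

**Lemma A4.** *Assume (H5) and (A5). Under $\mathbb P_\epsilon$, the density of $(\mathcal F_i,Z_i)$ is*

$$1+\eta\sum_j\epsilon_j(\mathbf 1_{A_j^+}-\mathbf 1_{A_j^-}).\tag{A7}$$

*Assumptions (H1), (H3) and (H4) hold with a constant depending only on $a$. If all $L_j\le n$, the laws of the first $n$ observations satisfy $\mathrm{KL}(\mathbb P_\epsilon\|\mathbb P_0)\le2n\sum_j\lambda_j\epsilon_j^2$.*

**Proof.** A point is drawn from $\pi(\cdot\mid A_j^\pm)$ with probability

$$\tau_j\lambda_jL_je^{-\Sigma}(1\pm\epsilon_j)/2=\eta(1\pm\epsilon_j)\pi(A_j^\pm).$$

This gives (A7). Hence $\mathcal F_i$ has law $\mu$, and the conditional density of $Z_i$ is at most 2. This proves (H3) and the first part of (H1).

Fix $f$ and put $e_j=\min(1,\mathcal P(f)/\mathcal P(h_j))$. Let $N_{ij}$ count the clusters of type $j$ that cover time $i$. Given the clusters, the probability that $\mathcal F_i\in B(F,f)$ is at most $2\mathcal P(f)+\xi_i$, where $\xi_i=\sum_jN_{ij}\tau_je_j$. We have $\mathbb E\xi_i\le\frac\beta2\mathcal P(f)\sum_jv_j\le\mathcal P(f)$. By (H5), $\Phi(h_j)e_j^2\le\Phi(f)$. So for $i\neq i'$,

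$$\mathrm{Cov}(\xi_i,\xi_{i'})\le\sum_{j:L_j>1}\lambda_jL_j\tau_j^2e_j^2\le2\Phi(f).$$

The joint small-ball probability is therefore at most $9\mathcal P^2(f)+2\Phi(f)\le11\Phi(f)$.

Next, delete all clusters that cover both $0$ and $k$. The observations up to time $0$ then become independent of those from time $k$ on. The deletion changes the process with probability at most $\sum_{L_j>k}\lambda_jL_j$, which is at most $\beta(2/k)^a$ by (A5). Thus $\alpha(k)\le3\beta(2/k)^a$.

Finally, the sample is generated from the signed clusters that meet $[1,n]$, by a mechanism that does not depend on $\epsilon$. On average, at most $2n\lambda_j$ of these clusters have type $j$. Each of their signs contributes at most $\epsilon_j^2$ to the divergence. $\square$

Under $\mathbb P_0$ we have $G(r,F')=G_0(r)$. So $\mathbb P_0\in\mathcal C^{\rm flat}$ for $M$ large, with target $\theta_0$.

**Lemma A5.** *Let two sample laws $\mathbb P,\mathbb P'$ have targets $\theta,\theta'$ with $|\theta-\theta'|\ge2t$. For an estimator $T$, let $R$ be the larger of $\mathbb P(|T-\theta|\ge t)$ and $\mathbb P'(|T-\theta'|\ge t)$.*

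*(a) If $\mathrm{KL}(\mathbb P'\|\mathbb P)\le\frac14\log n$, then $R\ge\frac14n^{-1/2}$.*

*(b) If $\mathbb P\ge w\mathbb P'$ for some $w\in(0,1]$, then $R\ge w/2$.*

**Proof.** Let $E=\{|T-\theta'|<t\}$, so that $R\ge\mathbb P(E)$. We may assume $\mathbb P'(E)\ge1/2$, since otherwise $R\ge1/2$. Part (b) is then immediate. Part (a) follows from the data processing bound $\mathrm{KL}(\mathbb P'\|\mathbb P)\ge\mathbb P'(E)\log(1/\mathbb P(E))-\log2$. $\square$

### C.2. Proof of Theorem 2

**Part (i).** The upper bound follows from Theorem 1. For the lower bound, take $n$ so large that $r_n<1$. Put $N=n/\log n$, $u=N^{-a/(a+1)}$, $\phi=\mathcal P(f_n^*)$ and $\Phi=\Phi(f_n^*)$. All types will have radius $f_n^*$. We choose them according to which term of $\rho_n(f_n^*)=r_n$ is larger.

1. *The first term is the larger.* Take $u_j=2^{-j}\phi$ and $L_j=\tau_j=1$. Put $x_j=Nu_j$ and $q=p$. Here $x_0\ge1$, because $\omega_p(x_0)<1$.
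2. *The second term is the larger and $\Phi\ge u$.* Take $u_j=2^{-j}\Phi$, $L_j=\lceil u_j^{-1/a}\rceil$ and $\tau_j=1$. Put $x_j=Nu_j^{1+1/a}$ and $q=s$.
3. *The second term is the larger and $\Phi<u$.* Take a single type, with $u_0=u$, $L_0=\lceil u^{-1/a}\rceil$ and $\tau_0=\sqrt{\Phi/u}$. Put $x_0=1$ and $q=s$. By (A2), $v_0^g$ equals the second term, so $v_0<1$.

In the first two cases, keep the indices $j\ge0$ with $x_j\ge1$. In all cases the list is admissible, $L_j\le n$ for large $n$, and

$$N\lambda_j\le\beta x_j/2,\qquad v_j^g=v_0^g(x_j/x_0)^{1-1/q},\qquad r_n/2\le v_0^g\omega_q(x_0)\le r_n.$$

Choose

$$\epsilon_j=x_j^{-1/q}\Big(\sum_lx_l^{1-2/q}\Big)^{-1/2}.$$

Then $\sum_jx_j\epsilon_j^2=1$, so $\epsilon_j\le1$. Lemma A4 gives $\mathrm{KL}(\mathbb P_\epsilon\|\mathbb P_0)\le\beta\log n$. The $x_j$ form a geometric progression from $x_0$ down to a value in $[1,4)$. Hence

$$\sum_j\epsilon_jv_j^g=v_0^g\,x_0^{-(1-1/q)}\Big(\sum_jx_j^{1-2/q}\Big)^{1/2}\asymp v_0^g\omega_q(x_0)\asymp r_n.$$

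By (A7), under $\mathbb P_\epsilon$ and for $r\in\mathcal I$,

$$G(r,F')=G_0(r)+\Delta\mathbf 1_{B(F,f_n^*)}(F'),$$

where

$$\Delta=\eta\sum_j\epsilon_j\int_{\beta v_j/2}^{\beta v_j}\Big(\frac1{\zeta(t)}+\frac1{\zeta(1-t)}\Big)dt\asymp\sum_j\epsilon_jv_j^g\asymp r_n.$$

The target $\theta'$ is the zero of $G_0+\Delta$, so $\theta_0-\theta'\asymp r_n$.

It remains to check (H2). Its first part holds for large $M$ and $n$, because $G_0'\ge c$ on $\mathcal I$. For the second, the difference $|G(r,F')-G(r,F)|$ vanishes inside $B(F,f_n^*)$. Outside that ball it equals $\Delta\le C(f_n^*)^b\le CD^b(F,F')$. Thus both laws lie in $\mathcal C$, and Lemma A5(a) applies.

**Part (ii).** Let $(\mathcal F_i,Z_i)$ be independent with law $\pi$. Under $\mathbb P'$, put $\mathcal R_i=\zeta(Z_i)$. Under $\mathbb P$, independently start Poisson clusters of length $2n$, with mean $n^{-2}$ at each time. Put $\mathcal R_i=\zeta(Z_i)$ at covered times and $\mathcal R_i=2\zeta(Z_i)$ elsewhere.

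The deletion argument of Lemma A4 gives $\alpha(k)\le(6/n)\mathbf 1_{k<2n}\le12k^{-a}$. Assumptions (H1) and (H3) clearly hold. Moreover,

$$G(r,F')=\tfrac12(1-w)G_0(r/2)+wG_0(r)$$

for some $w\le2/n$. So (H2) holds uniformly for large $n$, and the target tends to $2\theta_0$.

With probability at least $1-e^{-1/n}\ge1/(2n)$, some cluster covers all of $[1,n]$. Hence the sample laws satisfy $\mathbb P\ge\mathbb P'/(2n)$. Lemma A5(b) applies with $t=\theta_0/3$. $\square$

### C.3. Proof of Theorem 3

**Part (i).** Put $K'=\max(K,2M^2)$, and let $j^*$ be the largest $j$ with $2^{-j}\ge K'r_n$. Since $n^{-1/2}\le r_n\to0$, the index $j^*$ belongs to the grid for large $n$.

Let $j_0\le j\le j^*$. For Grid A we have $h_j\ge f_n^*$, so $K\rho_n(h_j)\le Kr_n\le2^{-j}$. For Grid B we have $h_j\le f_n^*$, so $2M^2h_j^b\le2^{-j}$. In both cases Theorem 1 applies with $f=h_j$ and $t=2^{-j}$.

Outside an event of probability at most $Cn^{-a}(\log n)^{a+3}$, all these intervals $I_j$ therefore contain $\theta$. Then $\hat\jmath\ge j^*$, and $I_{\hat\jmath}$ meets $I_{j^*}$. The error is at most $3\cdot2^{-j^*}\le6K'r_n$.

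**Part (ii).** Take one type, with radius $\bar f_n$, $u_0=u$, $L_0=\lceil u^{-1/a}\rceil$ and $\tau_0=\min\{1,\sqrt{\Phi(\bar f_n)/u}\}$. By (3), $v_0^g=\bar r_n$, so this type is admissible for large $n$. Let $\mathbb P=\mathbb P_0\in\mathcal C^{\rm flat}$, and let $\mathbb P'$ be the law of independent points with density (A6).

No cluster meets $[1,n]$ with probability at least $e^{-2n\lambda_0}\ge n^{-\beta}$. So the sample laws satisfy $\mathbb P\ge n^{-1/2}\mathbb P'$.

Under $\mathbb P'$ and for $r\in\mathcal I$, we have $G(r,F')=G_0(r)$ outside $B(F,\bar f_n)$. Inside this ball,

$$G(r,F')=\frac{G_0(r)-\Delta'}{1-\eta\beta v_0},\qquad\Delta'=\eta\int_{\beta v_0/2}^{\beta v_0}\Big(\frac1{\zeta(t)}-\frac1{\zeta(1-t)}\Big)dt.$$

For $t\le\beta$ we have $\zeta(t)/\zeta(1-t)\le\zeta(\beta)/\zeta(1-\beta)<1$. Hence $\Delta'\asymp v_0^g=\bar r_n$, and the two targets differ by an amount of order $\bar r_n$.

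The two expressions for $G$ differ by $O(v_0^g+v_0)=O(\bar f_n^{\,b})$, so (H2) holds as before. Assumptions (H1) and (H3) follow from (A6). Thus $\mathbb P'\in\mathcal C^{\rm ind}$, and Lemma A5(b) applies. $\square$

## Appendix D. Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** Write $\phi_n=\mathcal P(f_n)$. Suppose first that $n\phi_n<1$ infinitely often. For independent points with law $\pi$, the ball is then empty with probability at least $1/4$ along a subsequence. The estimator is $0$ on that event, which proves the claim. So assume that $n\phi_n\ge1$ for large $n$.

*Construction.* By the pigeonhole principle, $[2^j,2^{j+1})$ contains a set $\mathcal N_j$ of at least $2^j/(j+1)$ integers on which $\phi_n$ varies by a factor of at most 2. Put

$$h_j=\min_{n\in\mathcal N_j}f_n,\quad y_j=\max_{n\in\mathcal N_j}n\phi_nt_n,\quad L_j=\lceil jy_j\rceil,\quad u_j=jL_j4^{-j},\quad\tau_j=1.$$

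With $z_j=\mathcal P(h_j)$, we have

$$2^jz_j\ge\tfrac12,\qquad y_j\le C2^{j(1-\delta)}z_j,\qquad y_j\le C2^{j(2/(a+1)-\delta)}.$$

These bounds give $u_jL_j^a\to0$, $u_j/z_j\to0$ and $L_j=o(2^j)$. If $L_j>1$, then $L_j\le2jy_j$, and so $u_j/z_j^2\le Cj^22^{-j\delta}$. A sufficiently sparse infinite set of indices $j$ therefore satisfies (A5). We take the corresponding process $\mathbb P_0$.

Fix $K_1>0$ and let $E_n=\{|\widehat{RE}_{f_n}-\theta_0|>K_1t_n\}$. Suppose that $\sum_n\mathbb P_0(E_n)<\infty$. Below, $n\in\mathcal N_j$, and $j\to\infty$ through the retained indices.

*The score before modification.* Put $r=\theta_0-2K_1t_n$. Outside $E_n$, (A1) gives $S_n(\theta_0+K_1t_n)\ge0$. The difference $S_n(\theta_0+K_1t_n)-S_n(r)$ is nonnegative and has mean $O(y_j)=o(L_j)$. Hence the negative part of $S_n(r)$ is $o(L_j)$ in probability.

*Adding a cluster.* Add one cluster of type $j$ and sign $+$, placed uniformly among the positions contained in $[1,n]$. Redraw the points that it covers, and call the resulting law $\mathbb P^+$.

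The removed terms of $S_n(r)$ have expected total absolute value $O(L_j\phi_n)=o(L_j)$. So do the new terms at times that were already covered, since these come from the background density. Every other new term is at least a constant $c>0$. By Markov's inequality, there are at least $L_j/2$ such terms with probability at least $1-2\beta\ge5/6$.

Thus, for large $j$, $S_n(r)>0$ with $\mathbb P^+$-probability at least $1/2$. By (A1), $\mathbb P^+(E_n)\ge1/2$.

*Conclusion.* Let $Y$ count the clusters of type $j$ and sign $+$ contained in $[1,n]$. Under $\mathbb P_0$ it is Poisson with mean $m\asymp j2^{-j}$, and $d\mathbb P^+/d\mathbb P_0=Y/m$. The Cauchy–Schwarz inequality gives $1/4\le(1+1/m)\mathbb P_0(E_n)$. So $\sum_{n\in\mathcal N_j}\mathbb P_0(E_n)\ge c$ for infinitely many $j$, a contradiction. $\square$

**Proof of Corollary 1.** Put $N=n/\log n$.

(i) Here $s=a+1>2$, and

$$\rho_n(f)=(Nf^d)^{-1/2}+\min\{N^{-1/2}f^{-d/a},\ N^{-a/(2a+2)}\}.$$

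Solving $f^b=\rho_n(f)$ gives $r_n\asymp N^{-e}$, and Theorem 2 applies.

(ii) The inequality $e_0<b/(2b+d)$ is equivalent to $a<3+2d/b$. If $e<b/(2b+d)$, then $a<2$, and $e_0<(a-1)/(a+1)<a/(2a+2)\le e$. So $e_0<e$ in all cases.

It suffices to treat $e_0<e'<b/(2b+d)$. If $f_n^b=O(n^{-e'})$, then $nf_n^dn^{-e'}=O(n^{1-e'(b+d)/b})$. This exponent is smaller than $2/(a+1)$, so Proposition 1 applies.

Otherwise, $n^{e'}f_n^b\to\infty$ along a subsequence. Take independent points with density

$$1+\tfrac12\min\{1,D^b(F,F')\}(\mathbf 1_{t<\beta}-\mathbf 1_{t>1-\beta})$$

at $(F',t)$. Then $G(r,F')=G_0(r)+cD^b(F,F')$ on $\mathcal I\times B(F,1)$, so this process lies in $\mathcal C$ and has target $\theta_0$.

Fix any $K_1$. Along the subsequence, $S_n(\theta_0-2K_1n^{-e'})$ eventually has mean at least $cnf_n^{d+b}$, and its variance is $O(nf_n^d)$. Since $nf_n^{d+2b}\to\infty$, it is positive with probability tending to one. The claim follows from (A1).

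(iii) Members of $\mathcal C^{\rm ind}$ satisfy (H1) with $\Phi=\mathcal P^2$ and constant $M^2$, so part (i) gives the rate $N^{-1/6}$. On $\mathcal C^{\rm flat}$, Theorem 1 with $b=1$ and $f=N^{-2/7}$ gives the faster rate $N^{-2/7}$. Equation (3) gives $\bar r_n=u^{1/5}=N^{-2/15}$, and Theorem 3(ii) applies. $\square$
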